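# Limits of Horizon Reduction in Stochastic Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer value learning solves a deterministic goal-reaching problem of horizon $H$ in $O(\log H)$ rounds of backups. It has been asked whether the same is possible with stochastic transitions. We show that it is not, even approximately, for any method that keeps tables indexed by a bounded number of states and does not depend on how the states are named. The updates may be arbitrary nonlinear and non-monotone functions. All-pairs path computations, exact policy evaluations and matrix inversions cost only $O(1)$ rounds each. On MDPs with $\mathrm{poly}(H)$ states, every such method needs $\Omega(H)$ rounds to tell success probability $1$ from $1/H$, and with $R\ll H$ rounds the best approximation factor is $H^{\Theta(H/R)}$. In discounted problems, accuracy $\epsilon$ takes $\Omega(\log(1/\epsilon)/(1-\gamma))$ rounds. Value iteration and policy iteration are therefore optimal in this class, up to a constant factor.

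## 1 Introduction

A Bellman backup moves information across one time step, so value iteration needs $H$ rounds for a problem of horizon $H$. In a deterministic environment one can do much better. Shortest paths obey the triangle inequality, and joining two paths at a subgoal doubles the horizon in one round. This idea underlies DG learning [1], sub-goal trees [2], Transitive RL [3] and its successors [4, 5]. Park et al. [3] leave open whether a similar recursion exists for stochastic environments. A related question is whether momentum, exact policy evaluation or second-order steps can improve on the $1/(1-\gamma)$ in the iteration count of value iteration.

Existing lower bounds do not decide these questions. Goyal and Grand-Clément [6] and Lee and Ryu [7] treat methods whose iterates stay in the span of earlier iterates and their backups. Their hard instances are deterministic chains, which divide and conquer solves quickly. Johnson et al. [8] treat policy mirror descent. Papadimitriou and Tsitsiklis [9] prove that exact planning is P-complete, but the value gap in their reduction can be exponentially small. A space-bounded public-coin verifier is an MDP controlled by the prover [10], so interactive proofs for circuits [11] suggest that approximation is also hard to parallelize. That evidence rests on unproved complexity assumptions.

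In this paper we prove an unconditional lower bound, at constant accuracy and with no logarithmic loss. It applies to a class that contains the synchronous tabular forms of all the methods above. We also determine how fast the quality of a plan must degrade when fewer rounds are used.

The proof combines two known techniques. The sum-check protocol [12], applied layer by layer as in [11], keeps a value gap large over many random transitions. Local symmetries and bijection arguments [13, 14] hide that gap from the planner. Such arguments have given round lower bounds for graph isomorphism tests [15, 16] and inapproximability results for counting logics [17]. Our contribution is an MDP in which both techniques work at once.

## 2 The Backup Framework

Consider an MDP with a set $X$ of $S$ states, a finite action set $\mathcal A$, transition probabilities $P(s'|s,a)$, and an absorbing goal $\top$. Let $V_H(s)$ be the largest probability of reaching $\top$ from $s$ within $H$ steps. In the discounted case, let $V_\gamma(s)$ be the largest value of $E[\gamma^T]$, where $T$ is the time at which $\top$ is reached. This is the usual optimal value when the reward is $1-\gamma$ at $\top$ and $0$ elsewhere. The planner is given the exact model.

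For $k\ge2$, a *$k$-ary scheme* computes tables $F_0,F_1,\dots$ indexed by tuples $u\in X^k$. An entry may hold any amount of information. The entry $F_0(u)$ records which components of $u$ are equal, which are $\top$, and the numbers $P(u_j|u_i,a)$ for all $i,j,a$.

For a longer tuple $w$, let $F_r[w]$ be the ordered list of the entries of $F_r$ at all $k$-tuples formed from components of $w$. A *walk* is any sequence $(x_0,\dots,x_n)\in X^{n+1}$. It need not follow the transitions. Its *record* at $u$ is
$$\big(F_r[u,x_0,x_1],\ F_r[u,x_1,x_2],\ \dots,\ F_r[u,x_{n-1},x_n]\big).$$
Let $\mathcal W_{r,n}(u)$ be the multiset of the records of all walks of length $n$. One *round* performs the update
$$F_{r+1}(u)=\Psi_r\big(F_r(u),\ \mathcal W_{r,1}(u),\ \mathcal W_{r,2}(u),\ \dots\big).$$
The function $\Psi_r$ is arbitrary. It may depend on $H$, $\gamma$, $S$ and the names of the actions. This is a version, for tuples in an MDP, of the walk refinement of Lichter et al. [16].

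After $R$ rounds, the output at a state $s$ is a function of $F_R(s,\dots,s)$, which we call the *entry of $s$*. The output is either a value estimate or an action distribution for each time step.

We may assume that entries keep their earlier contents. The following operations are then available with $k=2$.

- **Backups.** Walks with $n=1$ and $x_0=x_1$ give any sum, maximum or expectile over one state. This includes the Bellman backup, the transitive backup $V(s,s')\leftarrow\max_x V(s,x)V(x,s')$, matrix products, and global quantities such as norms.
- **Path computations.** One round can sum or maximize a product along all walks. Deterministic planning and exact policy evaluation therefore take $O(1)$ rounds at any horizon.
- **Linear algebra.** One round gives all powers of a stored matrix, and another gives their traces. Newton's identities and the Cayley–Hamilton theorem then give the inverse, as in [18]. Matrices indexed by state-action pairs are included, because an entry can be an array indexed by actions.

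Hence one iteration of any of the following takes $O(1)$ rounds: value iteration with momentum, anchoring or Anderson mixing; policy iteration; natural policy gradient; policy mirror descent; and Newton's method on the log-barrier form of the planning linear program. Larger $k$ allows tables over several subgoals, and the layers of higher-order graph networks [19].

A scheme cannot use the names of the states, even for initialization. Some such restriction is necessary: with names, one round could collect the whole MDP and $\Psi_0$ could solve it.

We first show what can be achieved with few rounds. The method plans through landmarks [20] and extracts a policy by generalized policy improvement [21].

**Theorem 1.** *For every $\ell\ge1$, a 2-ary scheme with $\ell+2$ rounds outputs an estimate $\hat V$ and a policy $\pi$ whose probability $V^\pi_H$ of success within $H$ steps satisfies*
$$V_H(s)\ \ge\ V_H^\pi(s)\ \ge\ \hat V(s)\ \ge\ S^{\,1-\lceil H/\ell\rceil}\,V_H(s)\qquad\text{for all }s.$$

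**Proof.** Let $w_j(s,x)$ be the largest probability of being at $x$ exactly $j$ steps after $s$. Bellman backups compute $w_0,\dots,w_\ell$ in $\ell$ rounds. Let $\hat V_0$ be the indicator of $\top$. For $n=i\ell+j$ with $1\le j\le\ell$, define
$$\hat V_n(s)=\max_{x_0,\dots,x_i:\ x_i=\top}\ w_j(s,x_0)\prod_{t=1}^{i}w_\ell(x_{t-1},x_t).$$
One round computes all of these functions. One more computes the policy that is greedy for $\hat V_{n-1}$ when $n$ steps remain.

Fix maximizing landmarks for $\hat V_n(s)$ and expand $w_j$ by one Bellman step. This gives
$$\hat V_n(s)\le\max_a\sum_{s'}P(s'|s,a)\hat V_{n-1}(s').$$
By induction, $\pi$ succeeds with probability at least $\hat V:=\hat V_H$.

Now take $n=H$. Under any policy, the probability of being at $x_0,\dots,x_i$ at times $j,j+\ell,\dots,H$ is at most the product above. There are $S^i$ sequences with $x_i=\top$, and $i=\lceil H/\ell\rceil-1$. Thus $V_H\le S^i\hat V$. ∎

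This guarantee loses a factor of $S$ at each landmark. We will show that no scheme can improve it by more than a constant in the exponent.

## 3 Conditions for Indistinguishable States

Our hard instance is the *Claim Task*. The agent carries an element of a finite field, called its claim, and must finish with claim zero. At each step it chooses a quadratic polynomial whose values at $0$ and $1$ add up to the claim. The environment evaluates this polynomial at a random point, and the result is the new claim. A zero claim can be kept at zero. A nonzero claim almost never becomes zero, because a nonzero quadratic has at most two roots.

The agent also moves through a graph of *positions*, which it cannot control. The positions have no effect on the values. Their purpose is to make zero and nonzero claims look alike to the planner.

**Parameters.** Fix $k\ge2$, a number of rounds $R\ge1$, and a number of blocks $B\ge1$. Let $m$ be the least positive integer with
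$$2^m>(2m+5)(k+3)+2 .$$
Thus $m=O(\log k)$, and $m=7$ when $k=2$. Set
$$D=2^m,\qquad N=(k+1)R+2,\qquad L=Nm+1 .$$
Let $\mathbb F$ be a field with $q\ge N$ elements. A *quadratic* is a polynomial of degree at most two. For a scalar or vector quadratic $g$, write $\sigma(g)=g(0)+g(1)$.

**Positions.** For $i=0,\dots,N$, take a basis of $\mathbb F^D$ indexed by $\{0,1\}^m$, and let $f_i:\mathbb F^m\to\mathbb F^D$ be its multilinear extension. We choose the bases under Condition 3 below. For $i\ge1$ and $\alpha\in\mathbb F^m$, let $t_{i,\alpha}:\mathbb F^m\to\mathbb F$ be the unique multilinear function with
$$f_{i-1}(\alpha)=\sum_{y\in\{0,1\}^m}t_{i,\alpha}(y)f_i(y).$$

A position is a tuple $p=(i,\lambda,\alpha,\beta)$, where $1\le i\le N$, $\lambda\in\mathbb F$, $\alpha\in\mathbb F^m$, and $\beta\in\mathbb F^j$ for some $0\le j<m$. We call $i$ its *stage*. There are at most $q^{2m+2}$ positions. To $p$ we attach the vector quadratic
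$$h_p(z)=\lambda\sum_{y\in\{0,1\}^{m-j-1}}t_{i,\alpha}(\beta,z,y)\,f_i(\beta,z,y).$$
Let $U_p\subseteq\mathbb F^D$ be the span of its three coefficients.

The position is *final* if $i=N$ and $j=m-1$. Otherwise it has a successor for each $z\in\mathbb F$:
$$p_z=\begin{cases}\big(i,\ \lambda,\ \alpha,\ (\beta,z)\big)&\text{if }j<m-1,\\[2pt] \big(i+1,\ \lambda\,t_{i,\alpha}(\beta,z),\ (\beta,z),\ \varnothing\big)&\text{if }j=m-1.\end{cases}$$
In both cases the sum-check identity holds:
$$\sigma(h_{p_z})=h_p(z).\tag{1}$$
In the first case, split the sum defining $h_p(z)$ according to the first coordinate of $y$. In the second case, both sides equal $\lambda\,t_{i,\alpha}(\beta,z)f_i(\beta,z)$.

The *root* is the position $o=(1,1,0,\varnothing)$. Put $v=\sigma(h_o)$. Then $v\in U_o$, and $v=f_0(0)\neq0$.

**States and actions.** The actions are the $q^2$ scalar quadratics $a$ with $\sigma(a)=0$. There are three special states: the start $s_0$, the goal $\top$, and an absorbing failure state $\bot$. Each block $b=1,\dots,B$ has a *door state* $(b,e)$ for every $e\in\mathbb F$. It also has a state $(b,p,g)$ for every position $p$ and scalar quadratic $g$, and the claim of this state is $\sigma(g)$. Therefore
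$$S\le B(q^{2m+5}+q)+3 .$$
To *move to $p$ with claim $c$* in block $b$ means to go to $(b,p,g)$, with $g$ uniform subject to $\sigma(g)=c$.

**Transitions.** We define three MDPs $M_0$, $M_1$ and $M_*$ on these states. They differ only in how a block is entered.

- In $M_c$ with $c\in\{0,1\}$, entering block $b$ means going to $(b,c)$. From $(b,e)$, every action moves to the root with claim $e$.
- In $M_*$, entering block $b$ means going to $(b,e)$ with $e$ uniform. From $(b,e)$, action $a$ moves to the root with claim $e+a(0)$.

From $s_0$, every action enters block 1. When action $a$ is taken at $(b,p,g)$, the environment draws $z$ uniformly from $\mathbb F$. If $p$ is not final, the agent moves to $p_z$ with claim $(g+a)(z)$. If $p$ is final, the agent *passes* the block when $(g+a)(z)=0$ and goes to $\bot$ otherwise. On passing, it enters the next block, or goes to $\top$ if $b=B$.

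**Lemma 1.** *From $s_0$, the goal can first be reached only at time $1+BL$. Moreover:*

*(a) In $M_0$ and in $M_*$, some policy reaches it with probability one.*

*(b) In $M_1$, every policy reaches it with probability at most $(2L/q)^B$.*

*(c) In $M_*$, the same bound holds for every policy whose action distribution at $(b,e)$ does not depend on $e$.*

**Proof.** Each block takes one step at its door and $Nm$ further steps.

If $\sigma(g)=0$, then $-g$ is an action, and it keeps the claim at zero. In $M_*$, the action $a(z)=-e+2ez$ at $(b,e)$ gives claim zero. This proves (a).

If $\sigma(g)\ne0$, then $g+a$ is a nonzero quadratic for every action $a$. It vanishes at $z$ with probability at most $2/q$. A block begun with a nonzero claim is therefore passed with probability at most $2Nm/q$, whatever the past. This proves (b).

In (c), the initial claim $e+a(0)$ is uniform given the earlier blocks. So each block is passed with conditional probability at most $(1+2Nm)/q\le 2L/q$. ∎

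**Shifts.** The *address* of $(b,p,g)$ is $(b,p)$, and the address of $(b,e)$ is $(b,o)$. The stage of an address is the stage of its position. Each special state is its own address and has no stage.

A *shift* is a list $\theta=(\theta_1,\dots,\theta_B)$ of linear functionals on $\mathbb F^D$. It fixes the special states and acts on the others by
$$\theta(b,p,g)=(b,\,p,\,g+\theta_b\circ h_p),\qquad \theta(b,e)=(b,\,e+\theta_b(v)).$$

We will compare two MDPs $(M,M')$. Either they are $(M_0,M_1)$ and $\delta=1$, or they are $(M_*,M_*)$ and $\delta$ is any fixed element of $\mathbb F$. A shift is *legal* if $\theta_b(v)=\delta$ for all $b$. Legal shifts exist because $v\ne0$. The lower bound rests on three conditions.

**Condition 1: Locality.** *A shift permutes the states at each address. At address $(b,p)$, the permutation depends only on the restriction of $\theta_b$ to $U_p$, and it is the identity if this restriction is zero.*

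This is immediate from the definition.

**Condition 2: Invariance.** *Let $\theta$ be legal and let $s$ be a state. If $s$ has an address $(b,p)$ of stage $N$, assume that $\theta_b$ vanishes on $U_p$. Then for all $s'$ and $a$,*
$$P_{M'}(\theta s'\,|\,\theta s,a)=P_M(s'\,|\,s,a).$$

To check this, first let $s=(b,p,g)$ with $p$ not final, and fix $z$. Shifting $s$ adds $\theta_b(h_p(z))$ to the next claim. By (1), this amount equals $\sigma(\theta_b\circ h_{p_z})$. So translation by $\theta_b\circ h_{p_z}$ carries a uniform quadratic with the old claim to a uniform quadratic with the new claim. Door states are handled in the same way, using $\theta_b(v)=\sigma(\theta_b\circ h_o)$.

If $p$ is final, then $\theta s=s$, so the probability of passing is unchanged. Adding $\delta$ to $e$ carries the distribution for entering a block in $M$ to the one in $M'$. This covers the final positions and $s_0$. The two absorbing states are fixed.

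**Condition 3: Independence Across a Gap.** *Take any stage $j$ and at most $k+3$ positions. Let $U^-$ be the sum of the spaces $U_p$ over those of stage below $j$, and let $U^+$ be the sum over those of stage above $j$. Then $U^-\cap U^+=\{0\}$.*

We show that some choice of bases satisfies this. Draw the $N+1$ ordered bases independently and uniformly. Put $K=k+3$, and fix $j$ and a list of $K$ positions, with repetitions allowed.

The space $U^-$ is determined by $f_0,\dots,f_{j-1}$, and $U^+$ is determined by $f_j,\dots,f_N$. Let $G$ be an independent uniform invertible matrix, and replace $f_i$ by $Gf_i$ for all $i\ge j$. This does not change the joint law of the bases. It also leaves $t_{i,\alpha}$ unchanged for $i>j$, so it fixes $U^-$ and replaces $U^+$ by $GU^+$.

Under $G$, each nonzero vector has a uniform nonzero image. Since $\dim U^-+\dim U^+\le3K$, the intersection is nonzero with probability at most
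$$\frac{q^{3K}}{q^D-1}\le q^{3K+1-D}.$$
There are at most $q\cdot q^{(2m+2)K}$ choices of $j$ and the list. The total failure probability is at most $q^{(2m+5)K+2-D}$, which is below one by the choice of $m$. We fix bases for which there is no failure.

Condition 2 says that a shift is a symmetry everywhere except at the end of a block. Condition 3 lets us keep a shift on a few early states while cancelling it on a few later ones. The next theorem shows that this hides the initial claim for $R$ rounds.

**Theorem 2 (Indistinguishability).** *After $R$ rounds of any $k$-ary scheme:*

*(a) $s_0$ has the same entry in $M_0$ and in $M_1$;*

*(b) in $M_*$, the $q$ door states of each block all have the same entry.*

**Proof.** Let $F_r$ and $F'_r$ be the tables for $M$ and $M'$. Call a legal shift $\theta$ *$\tau$-quiet* on a tuple if $\theta_b$ vanishes on $U_p$ for every address $(b,p)$ in the tuple whose stage exceeds $\tau$. We prove the following statement by induction on $r$.

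> $(\ast)$ If $\tau\ge1$, $\ \tau+(k+1)r<N$, and $\theta$ is $\tau$-quiet on $u\in X^k$, then $F_r(u)=F'_r(\theta u)$.

For $r=0$, the shift is a bijection that fixes $\top$, so it preserves equalities and goal labels. Since $\tau<N$, Condition 2 applies to every component of $u$. So the transition probabilities agree as well.

Now assume $(\ast)$ for $r$, and take $\tau,\theta,u$ as in the statement for $r+1$. Put $\tau'=\tau+k+1$, so that $\tau'+(k+1)r<N$. We already have $F_r(u)=F'_r(\theta u)$. It remains to find, for each $n$, a bijection on walks that carries records at $u$ in $M$ to equal records at $\theta u$ in $M'$.

*Choosing a gap.* The tuple $u$ has $k$ components, so some stage $j\in\{\tau+1,\dots,\tau'\}$ contains none of them. Call an address *low*, *middle* or *high* according to whether its stage is below, equal to or above $j$. Call the special addresses low. Every root is low, since $j\ge2$.

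Let $Z$ be a set of at most two addresses, neither of them middle. Consider the roots, the addresses in $u$, and the addresses in $Z$. Each block has at most $k+3$ of these, and none is middle. By Condition 3, we can fix a shift $\theta^Z$ such that, among these addresses,

- $\theta^Z_b=\theta_b$ on $U_p$ for every low $(b,p)$, and
- $\theta^Z_b=0$ on $U_p$ for every high $(b,p)$.

This shift is legal because $v\in U_o$. The original $\theta$ already vanishes at the high addresses of $u$, since $j>\tau$. Hence $\theta^Zu=\theta u$ by Condition 1.

*Mapping a walk.* Given $(x_0,\dots,x_n)$, define $x'_t$ as follows.

- If $x_t$ is low, put $x'_t=\theta x_t$.
- If $x_t$ is high, put $x'_t=x_t$.
- If $x_t$ is middle, take the maximal run of consecutive middle terms that contains it. Let $Z$ consist of the addresses of the terms just before and just after the run, where these exist. Put $x'_t=\theta^Zx_t$.

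This map preserves the sequence of addresses. Once that sequence is fixed, the map applies a fixed permutation to each term. It is therefore a bijection on $X^{n+1}$.

*Comparing records.* Consider consecutive terms $x_{t-1},x_t$. If neither is middle, let $Z$ consist of their addresses. Otherwise let $Z$ be the set used for the run that contains one or both of them. In either case, each of the two terms that is not middle has its address in $Z$. By Condition 1,
$$(\theta u,\ x'_{t-1},\ x'_t)=\theta^Z(u,\ x_{t-1},\ x_t).$$
Any address in $(u,x_{t-1},x_t)$ of stage above $\tau'$ is high and belongs to $u$ or to $Z$. So $\theta^Z$ is $\tau'$-quiet on this tuple. Applying $(\ast)$ to each $k$-tuple formed from it gives
$$F_r[u,x_{t-1},x_t]=F'_r[\theta u,x'_{t-1},x'_t].$$
The two walks thus have equal records. All arguments of $\Psi_r$ agree, which completes the induction.

Finally, take $\tau=1$ and $r=R$. This is allowed because $1+(k+1)R<N$. Every legal shift is $1$-quiet on $s_0$ and on the door states. For $(M_0,M_1)$, statement $(\ast)$ gives (a). For $(M_*,M_*)$, it says that $(b,e)$ and $(b,e+\delta)$ have the same entry. Since $\delta$ was arbitrary, this gives (b). ∎

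The three MDPs do not depend on the scheme. Hence the theorem also holds for a randomized scheme with one shared seed, by fixing the seed. Shifts preserve addresses, so it remains true if $F_0$ also reveals every state's address. In particular, knowing the blocks and their layers does not help.

## 4 Results for Planning Algorithms

Put $C=(k+4)m$, so that $C=O(k\log k)$. For every $R\ge1$ we have $L+1\le CR$. Values and success probabilities below refer to the start state.

**Theorem 3 (Finite Horizon).** *Let $1\le R\le H/C$ and $B=\lfloor H/(CR)\rfloor$. There are MDPs $M_0,M_1,M_*$ with $H^{O(\log k)}$ states and $O(H^2)$ actions such that, for every $k$-ary scheme with $R$ rounds:*

*(a) the scheme outputs the same value estimate in $M_0$ and $M_1$, although $V_H=1$ in $M_0$ and $V_H\le H^{-B}$ in $M_1$;*

*(b) its policy for $M_*$ succeeds with probability at most $H^{-B}$, although $V_H=1$.*

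**Proof.** Take $q$ to be the power of two in $[2H^2,4H^2)$. Then $1+BL\le BCR\le H$, so every successful trajectory fits within the horizon. Also $N\le L\le H\le q$ and $2L/q\le1/H$. Now combine Lemma 1 with Theorem 2. ∎

Any constant accuracy below $1/2$ thus requires $\Omega(H)$ rounds, and ordinary backward induction is exact after $H$ rounds. Theorems 1 and 3 also match when fewer rounds are used. Fix $k$, and consider MDPs no larger than those in Theorem 3. For $3\le R\le H/C$, the best approximation factor, for values or for policies, is
$$H^{\Theta(H/R)},$$
where the constants depend only on $k$. Reducing the number of rounds by a factor of $b$ costs a factor exponential in $b$ in the probability of success.

**Theorem 4 (Discounted Case).** *For every $R\ge1$ there are MDPs with $(kR)^{O(\log k)}$ states on which, for every $\gamma\in(0,1)$, every $k$-ary scheme with $R$ rounds has worst-case error at least $\frac38\gamma^{CR}$. This holds both for the error of a value estimate and for the suboptimality of a policy. Consequently, accuracy $\epsilon$ on all MDPs requires*
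$$R\ \ge\ \frac{\log\big(3/(8\epsilon)\big)}{C\,\log(1/\gamma)} .$$

**Proof.** Take $B=1$, and let $q$ be the power of two in $[8CR,16CR)$. Then $q\ge N$ and $2L/q\le1/4$. The goal can first be reached only at time $T=1+L\le CR$.

By Lemma 1, $V_\gamma=\gamma^T$ in $M_0$ and $V_\gamma\le\gamma^T/4$ in $M_1$. The two estimates are equal by Theorem 2, so one of them is wrong by at least $\frac38\gamma^T$. In $M_*$, the optimal value is $\gamma^T$, while the scheme's policy has value at most $\gamma^T/4$. ∎

For fixed $k$, $\gamma\ge1/2$ and $\epsilon\le1/4$, the bound is $\Omega(\log(1/\epsilon)/(1-\gamma))$. Value iteration and policy iteration both reduce their error by a factor of $\gamma$ per iteration, so they attain it. No scheme can achieve an accelerated rate such as $1/\sqrt{1-\gamma}$ uniformly in $S$, even if it solves linear systems exactly at every iteration.

The large action set is not essential.

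**Theorem 5 (Two Actions).** *Theorem 3 holds for MDPs with two actions and all transition probabilities in $\{0,\frac12,1\}$, with $C$ replaced by $O(C\log H)$.*

**Proof.** Keep $q=2^d$ as before, so that $d=O(\log H)$. The old action set is a vector space of dimension $2d$ over $\mathbb F_2$. Fix a basis $a_1,\dots,a_{2d}$, and let $A_t$ be the span of $a_{t+1},\dots,a_{2d}$. Replace the step from $(b,p,g)$ by three phases, with a counter in the state.

1. The agent makes $2d$ binary decisions. The $t$-th is whether to add $a_t$ to the current quadratic.
2. The environment draws $z$ with $d$ coin flips. Let $c$ be the value of the current quadratic at $z$. If $p$ is final, the block is passed exactly when $c=0$.
3. Otherwise the state keeps only $b$, $p_z$ and the set $\sigma^{-1}(c)$, which is a coset of $A_0$. For $t=1,\dots,2d$, a coin flip selects one of the two cosets of $A_t$ inside the current set. This ends at a uniform quadratic with claim $c$.

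States in the first two phases have address $(b,p)$, and those in the third have address $(b,p_z)$. A shift translates the stored quadratic or coset by $\theta_b\circ h_p$ or by $\theta_b\circ h_{p_z}$, respectively.

The move to the root uses the third phase. In $M_*$, we draw $e$ by halving cosets of subgroups of $\mathbb F$ in the same way, and the agent then adds a field element through $d$ binary decisions. These states have address $(b,o)$, and a shift translates the stored field element or coset by $\theta_b(v)$.

Each new transition commutes with these translations. At the start of the third phase this follows from (1), and the only exception is the final test, as before. So Conditions 1–3 hold, and so does $(\ast)$.

In particular, the door decision states with a given block and counter share one entry. The element that a scheme's policy adds is then independent of $e$, so the probability bounds of Lemma 1 still apply. Each old step has become $O(d)$ steps, and $S$ has grown by a factor of $q^{O(1)}$. ∎

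## 5 Conclusion

Deterministic planning and policy evaluation are computations over paths, and both can be finished in a constant number of our rounds. Stochastic control needs a number of rounds linear in the horizon, even at constant accuracy. In the Claim Task, the agent must choose each polynomial before the evaluation point is drawn. A walk lists all of its positions in advance, and along any such list a nonzero claim can be disguised.

The result concerns sequential rounds with a known model, and it leaves two questions open. First, it does not cover algorithms that give distinct names or random features to all states. A bound for general parallel algorithms of that kind would be a circuit depth lower bound. Second, the hard MDPs have size polynomial in $H$, but the exponent is large and grows with $\log k$. We do not know whether one fixed polynomial suffices for every $k$.
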